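\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{At Low Noise, Weighted Majorities are Asymptotically the Most Informative Balanced Boolean Functions at Every Order $0<\alpha<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Among balanced Boolean functions $f$, dictators are now known to extremize $\E(T_pf)^\alpha$ for $\frac12\le\alpha\le9$, where $T_p$ is the noise operator. We treat the orders $0<\alpha<\frac12$ as $p\to0$, with no restriction on the dimension. For each such $\alpha$ the infimum is $\frac12+(\gamma(\alpha)+o(1))\sqrt p$, where $\gamma(\alpha)$ is given by a minimization over symmetric infinitely divisible laws on the line. Weighted majorities achieve this asymptotic value, and every function that achieves it is close to one. For $\alpha$ below an absolute constant, simple majority achieves it. We also show that, as $p\to0$, dictators remain exactly optimal down to the order $\frac12-(c_*+o(1))/\log(1/p)$ and no further, where $c_*=\log(2\gamma(\frac12))$ lies between $0.009$ and $0.121$.
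\end{abstract}

\section{Introduction}
In 2020, Barnes and \"Ozg\"ur \cite{bo} proposed studying the most informative Boolean function problem of Courtade and Kumar \cite{ck} through the zeros of a single curve. Let $X$ be uniform on $\{-1,1\}^n$, and obtain $Y$ by flipping each coordinate independently with probability $0<p<\frac12$. For $f:\{-1,1\}^n\to\{0,1\}$ write $T_pf(x)=\E[f(Y)|X=x]$ and
$$N_\alpha(f)=\E\,(T_pf(X))^\alpha .$$
We call $f$ \emph{balanced} if $\E f=\frac12$, and $f_0$ denotes a \emph{dictator} $(1\pm x_i)/2$. For balanced $f$, the moment $N_\alpha(f)$ determines the R\'enyi divergence of order $\alpha$ between the law of $X$ given $f(Y)=1$ and the law of $X$. More informative functions have larger $N_\alpha$ when $\alpha>1$ and smaller $N_\alpha$ when $0<\alpha<1$.

Barnes and \"Ozg\"ur used Laguerre's rule of signs to show that $\alpha\mapsto N_\alpha(f)-N_\alpha(f_0)$ has at most four zeros, unless it vanishes identically. They deduced that the balanced Courtade-Kumar conjecture is equivalent to a symmetrized form of a conjecture of Li and M\'edard \cite{lm}. They also observed that for three-bit majority, the ``fourth zero'' enters the interval $(0,1)$ as the noise decreases. Between $0$ and this zero, the dictator is beaten. We ask how far the zero can travel, and which functions are optimal to its left.

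The orders $\alpha\ge\frac12$ have since seen rapid progress. The Courtade-Kumar conjecture was proved in \cite{chen,kt,mb,openai}. Yu \cite{yu} reached the order $\frac78$, and the symmetrized problem was solved at order $\frac12$ in \cite{jmw,cwy}. Ky proved that dictators minimize $N_{1/2}$ \cite{kyhalf} and maximize $N_\alpha$ for $1<\alpha\le9.86$ \cite{kyhigh}.

Much less is known for $0<\alpha<\frac12$. Hamming balls show that the isoperimetric inequality behind these results fails there \cite{dirx}. Ky and Dang \cite[Sections 4.4 and 4.5]{thirty} conjecture Skellam and Gaussian comparisons at fractional orders. As far as we know, there has been no order $0<\alpha<\frac12$ with an asymptotically sharp low-noise lower bound over all balanced functions. The Majority is Stablest theorem \cite{moo} does not give one, because it assumes that the influences are small in terms of $p$.

We prove such a bound for every $0<\alpha<\frac12$, and also in the window of width $1/\log(1/p)$ in which dictators lose their optimality. The starting point is that $N_\alpha$ is a submodular function of the set $f^{-1}(1)$. Its convex extension decreases under smoothing, so we may smooth $f$ by a \emph{fixed} amount of noise before sending $p$ to zero. The smoothed function responds to the channel like a sum of independent variables, and this reduces the problem to one dimension. Convex extensions of submodular functions go back to Choquet and Lov\'asz \cite{lovasz}, and were used for limits of discrete perimeters in \cite{cgl}. We also use Bobkov's inequality \cite{bobkov} and a semigroup argument of Ledoux \cite{ledoux}.

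\section{Main Results}
Put $\Psi_\alpha(u)=u^\alpha-u$ and
$$F_{p,\alpha}(f)=\E\,\Psi_\alpha(T_pf),$$
which equals $N_\alpha(f)-\frac12$ for balanced $f$. Infima over $f$ range over balanced functions in all dimensions. For a real random variable $S$, define
$$J_\alpha(S)=\int_{-\infty}^\infty\Psi_\alpha(\PP(S>t))\,dt .$$
This is the loading in Wang's proportional hazards premium \cite{wang}. Let $J_\alpha^*$ be the infimum of $J_\alpha(S)$ over symmetric infinitely divisible $S$ of variance one, and set
$$\gamma(\alpha)=\sqrt{2/\pi}\;J^*_\alpha .$$
A \emph{weighted majority} is a function $\one\{\sum_ic_ix_i>0\}$. Logarithms are natural.

\begin{thm}\label{thm1}
Let $p_k\to0$ and $\alpha_k\in(0,\frac12]$. Suppose that $\alpha_k\to\alpha>0$ and $p_k^{\alpha_k-1/2}\to\lambda\in[1,\infty]$. Then
\begin{equation}\label{eq:main}
\frac{\inf_fF_{p_k,\alpha_k}(f)}{\sqrt{p_k}}\longrightarrow\min\Big\{\frac\lambda2,\ \gamma(\alpha)\Big\},
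\end{equation}
and the same holds with the infimum restricted to weighted majorities. If $\lambda/2>\gamma(\alpha)$ and balanced functions $f_k$ achieve this limit, then $f_k$ agrees with probability $1-o(1)$ with a weighted majority satisfying $\max_ic_i^2=o(\sum_ic_i^2)$.
\end{thm}
\noindent In particular, for each fixed $0<\alpha<\frac12$,
$$\inf_fN_\alpha(f)=\tfrac12+(\gamma(\alpha)+o(1))\sqrt p\qquad(p\to0).$$

Next, let $\alpha_*(p)$ be the infimum of the orders $\alpha\in(0,1)$ at which $N_\alpha(f)\ge N_\alpha(f_0)$ for all balanced $f$ in all dimensions. This is the furthest point that the fourth zero can approach.

\begin{thm}\label{thm2}
As $p\to0$,
$$\alpha_*(p)=\frac12-\frac{c_*+o(1)}{\log(1/p)},\qquad c_*=\log\big(2\gamma(\tfrac12)\big),$$
and $0<\frac12\log\frac{16}{5\pi}\le c_*\le\frac12\log\frac4\pi$. For $\alpha_*(p)<\alpha<1$, dictators are the only balanced minimizers of $N_\alpha$.
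\end{thm}

\begin{thm}\label{thm3}
There is an absolute constant $\alpha_0>0$ such that for $0<\alpha\le\alpha_0$, the infimum $J_\alpha^*$ is attained by the standard normal law and by no other. For each such $\alpha$, simple majority is asymptotically optimal:
$$\inf_fF_{p,\alpha}(f)=(1+o(1))\lim_{n\to\infty}F_{p,\alpha}(\mathrm{Maj}_{2n+1})\quad(p\to0).$$
\end{thm}

The asymptotic formulas also hold for the symmetrized quantity $\frac12(N_\alpha(f)+N_\alpha(1-f))$ of \cite{bo}. Indeed, our lower bounds apply to both $f$ and $1-f$, and our constructions satisfy $f(-x)=1-f(x)$.

We do not compute $\alpha_0$, and we do not evaluate $J_\alpha^*$ for $\alpha_0<\alpha\le\frac12$. Theorem \ref{thm2} and the case $\lambda<\infty$ of Theorem \ref{thm1} use the computer-assisted isoperimetric inequality of \cite{dirx}. The results for fixed $\alpha<\frac12$ do not.

\section{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}
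We often omit the subscripts $k,p,\alpha$. Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. Let $I=\phi\circ\Phi^{-1}$. The letters $c,C$ denote positive constants.

Since $\Psi(u)=\int_0^1(\min\{u,b\}-ub)|\Psi''(b)|\,db$, every integrable $S$ satisfies
$$J(S)=\int_0^1\sup_{0\le h\le1,\ \E h=b}\E[(S-\E S)h]\;|\Psi''(b)|\,db .$$
Hence $J$ is positively homogeneous, convex, and increasing in the convex order.

A symmetric infinitely divisible law of variance one has characteristic function
$$\exp\Big(-\int\frac{1-\cos j\theta}{j^2}\,\kappa(dj)\Big),$$
where $\kappa$ is a probability measure on $[0,\infty)$. Its Gaussian part has variance $\kappa(\{0\})$, and the jumps $+j$ and $-j$ each occur at rate $\nu(dj)=\kappa(dj)/(2j^2)$.

On the cube, $x^i$ is $x$ with coordinate $i$ flipped. We write $\partial_ig(x)=x_i(g(x)-g(x^i))/2$, $\nabla g=(\partial_ig)_i$, $\partial_A=\prod_{i\in A}\partial_i$, $U_r=T_{(1-r)/2}$ and $\rho=1-2p$. Parseval's identity for the product measure with mean $rx$ reads
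\begin{equation}\label{eq:pars}
\sum_A(1-r^2)^{|A|}\,(U_r\partial_Ag(x))^2=U_r(g^2)(x).
\end{equation}
We use hypercontractivity in the forms $\|U_{\sqrt r}g\|_{1+1/r}\le\|g\|_2$ and $\|U_{\sqrt r}g\|_2\le\|g\|_{1+r}$; see \cite{od}.

\subsection{The upper bound in Theorem \ref{thm1}}\label{sec:upper}
Dictators give $F(f_0)=\frac12(p^{\alpha_k}+(1-p)^{\alpha_k}-1)$, so $F(f_0)/\sqrt p\to\lambda/2$.

Call $S=\sum_{j=1}^lj(P_j-P_j')$ a \emph{lattice variable} if the $P_j,P_j'$ are independent Poisson variables with means $\nu_j$, and $\nu_1>0$. Rescaled lattice variables suffice to compute $J^*_\alpha$. To see this, first delete the jumps above a large level. This does not increase $J$, and changes the variance arbitrarily little. Then approximate $\kappa$ weakly on finer and finer grids. Exponential moments stay bounded, so $J$ converges.

Fix a lattice variable $S$ with variance $s^2$. Take $2\nu_j/p+O(1)$ coordinates of weight $c_i=j$ for each $j$, with odd total weight. Put $W(x)=\frac12\sum_ic_ix_i\in\mathbb Z+\frac12$ and $f=\one\{W>0\}$, which is balanced. Since $\nu_1>0$, Fourier inversion gives, uniformly in $t$,
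$$\PP(W=t)\le\int_{-\pi}^\pi\prod_i\Big|\cos\frac{c_i\theta}2\Big|\frac{d\theta}{2\pi}=\frac{1+o(1)}s\sqrt{\frac{2p}\pi}.$$

Outside a set of probability $o(\sqrt p)$, the sum of the coordinates of each weight is at most $p^{-3/4}$ in absolute value. Uniformly over these $x$, the conditional law of $W(Y)-W(x)$ tends to that of $S$. For every $x$ the number of flips has bounded exponential moments, so $\Psi(T_pf(x))\le Ce^{-c|W(x)|}$. By dominated convergence,
$$\limsup\frac{F(f)}{\sqrt p}\le\frac{\sqrt{2/\pi}}s\sum_{t\in\mathbb Z+1/2}\Psi_\alpha(\PP(S>t)).$$
The sum equals $J_\alpha(S)$, which proves the upper bound.

For later use, take $l=1$, $\alpha=\frac12$ and $\nu_1\to0$. As $\Psi(u)+\Psi(1-u)\le\sqrt u$ and $\PP(S\ge t)\le\nu_1^t/t!$ for integers $t\ge1$, we get $J(S)\le\sqrt{\nu_1}+O(\nu_1)$. Therefore
\begin{equation}\label{eq:Jup}
J^*_{1/2}\le1/\sqrt2 .
\end{equation}

\subsection{The lower bound in Theorem \ref{thm1}}\label{sec:lower}
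We first need to know that a fixed amount of smoothing changes a good function only slightly. For Boolean $f$ and $g=T_pf$, let
$$M(f)=\E\,g(1-g)+\E\big[\sqrt g\,;\ p/4\le g\le1/2\big].$$
For $\alpha\le\frac12$ we have $\Psi(u)\ge\frac12\sqrt u(1-u)$, so $M(f)\le6F(f)$.

\begin{lem}\label{lem:smooth}
There is an absolute $C$ such that for every Boolean $f$ and $0\le r\le1-p$,
$$\|f-U_rf\|_1\le C\sqrt{(1-r)/p}\;M(f).$$
\end{lem}
\noindent The proof is in the appendix.

Now let $f=f_k$ be balanced with $F(f)=O(\sqrt p)$. View these as functions on $\{-1,1\}^{\mathbb N}$. Order the coordinates so that
$$\iota_i=\sum_{A\ni i}2^{-|A|}\hat f(A)^2$$
is nonincreasing; then $\iota_i\le1/i$. After passing to a subsequence, $F(f)/\sqrt p$ converges, and $f_k$ converges weakly in $L^2$ to some $a$ with $0\le a\le1$ and $\E a=\frac12$.

Let $\E_m$ be conditional expectation given the first $m$ coordinates. Let $m_k\to\infty$ slowly enough that $m_kp\to0$ and $\|\E_{m_k}f_k-a\|_2\to0$. Fix $0<r<1$, and put
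\begin{gather*}
w=U_rf,\quad D_i(x)=w(x^i)-w(x),\quad\sigma^2=\sum_{i>m_k}D_i^2,\\
\Per_m(w)=\E\int_0^\infty\sqrt{\#\{i\le m:D_i>s\}}\;ds .
\end{gather*}
We define $\Per_m$ in the same way for other real functions. The next lemma separates the cost of the many weak coordinates from that of the few strong ones.

\begin{lem}\label{lem:key}
For fixed $r$, $m$ and finite $0\le\lambda'\le\lambda$,
$$F(f)/\sqrt p\ \ge\ J_\alpha^*\,\E\sigma+\lambda'\Per_m(w)-o(1).$$
\end{lem}
\begin{proof}
Constants may depend on $r$. By \eqref{eq:pars}, both $\sum_iD_i^2$ and $\sum_{i\ne j}(\partial_i\partial_jw)^2$ are at most $C$ at every point.

\emph{Step 1: smoothing.} For real $v$, let $\mathcal V(v)$ be the average over $x$ of $J$ applied to the law of $v(Y)$ given $X=x$. Then $\mathcal V(f)=F(f)$, and $\mathcal V$ is convex and invariant under translations of the cube. The function $v=U_{r/\rho}f$ is an average of translates of $f$, and $T_pv=w$. So, writing $\zeta_x=(v(Y)-w(x))/\sqrt p$ given $X=x$,
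\begin{equation}\label{eq:jensen}
\frac{F(f)}{\sqrt p}\ge\E_x\int\Psi(\PP(\zeta_x>t))\,dt .
\end{equation}
Expand
$$v(Y)=\sum_A\rho^{-|A|}\partial_Aw(x)\prod_{i\in A}(Y_i-\rho x_i).$$
By \eqref{eq:pars}, the terms with $|A|\ge2$ have total variance $O(p^2)$. If $\xi_i$ indicates a flip of coordinate $i$, it follows that, uniformly in $x$,
\begin{equation}\label{eq:lin}
\|\zeta_x-\ell_x\|_2=O(\sqrt p),\quad\ell_x=\sum_i\frac{D_i(\xi_i-p)}{\sqrt p}.
\end{equation}
In particular $\E\zeta_x^2\le C$.

\emph{Step 2: the weak increments are small and symmetric.} The numbers $\|U_{\sqrt r}\partial_if\|_2^2$ have bounded sum, and each is at most $2^d\iota_i+r^d$ for every integer $d\geq0$. Hypercontractivity thus gives $\sum_{i>m_k}\E|D_i|^{1+1/r}\to0$, and so
\begin{equation}\label{eq:small}
\E\max_{i>m_k}D_i^2\to0 .
\end{equation}
Let $\chi$ be odd and $C^1$, with $\chi'$ compactly supported. We claim that
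\begin{equation}\label{eq:sym}
\sum_{i>m_k}D_i^2\,\chi(D_i/\sqrt p)\to0\quad\text{in }L^2 .
\end{equation}
The function $\psi(y)=y^2\chi(y/\sqrt p)$ is odd, and $|\psi'(y)|\le C|y|$. The sum in \eqref{eq:sym} is $-\sum x_i\psi_i$, where $\psi_i=\psi(2\partial_iw)$ does not depend on $x_i$. With all indices above $m_k$, its second moment is
\begin{align*}
&\sum_i\E\psi_i^2+\sum_{i\ne j}\E[\partial_j\psi_i\,\partial_i\psi_j]\\
&\qquad\le C\sum_i\E D_i^4+C\sum_{i\ne j}\E[D_i^2(\partial_i\partial_jw)^2].
\end{align*}
This tends to zero by \eqref{eq:small}.

\emph{Step 3: the levels below $\eta/\sqrt p$.} Fix $\eta>0$. We show that these levels contribute at least $J_\alpha^*\E\sigma-o(1)$ to \eqref{eq:jensen}.

Choose countably many $\chi$, dense among the odd continuous functions on $[-\infty,\infty]$. There are sets of probability $1-o(1)$ on which $\max_{i>m_k}|D_i|$ and each of the sums \eqref{eq:sym} tend to zero uniformly. Since $\sigma$ is bounded, it suffices to prove the lower bound $J^*_\alpha\sigma(x)-o(1)$ along any sequence of points $x$ from these sets. Passing to a subsequence, we may assume that
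$$\mu_k=\sum_{i>m_k}D_i^2\,\delta_{D_i/\sqrt p}$$
converges weakly to a measure $\mu$ on $[-\infty,\infty]$. This measure is symmetric. With $\mu_\infty=\mu(\{\infty\})$, we have $\sigma^2\to\mu(\mathbb R)+2\mu_\infty$.

For fixed $\theta$,
$$\log\E e^{\mathrm i\theta\ell_x}=\int\frac{e^{\mathrm i\theta y}-1-\mathrm i\theta y}{y^2}\,\mu_k(dy)+O(\sqrt{m_kp}).$$
The integrand is continuous and vanishes at $\pm\infty$. Thus $\zeta_x$ converges in law to a symmetric infinitely divisible $S$ of variance $\mu(\mathbb R)$.

The variance that escapes to infinity also has a cost. Let $L\to\infty$ so slowly that $K=\{i>m_k:D_i>L\sqrt p\}$ satisfies $\sum_{i\in K}D_i^2\to\mu_\infty$. Since $p|K|\le C/L^2$, a given $i\in K$ is the only flipped coordinate of $K$ with probability $(1-o(1))p$. The variable $\ell_x-\sum_{i\in K}D_i\xi_i/\sqrt p$ is independent of these events and bounded in $L^2$. It therefore exceeds $-\sqrt L$ with probability $1-o(1)$. Eventually $D_i\le\eta$ on $K$, so for fixed $T$,
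$$\liminf\big\|(\min\{\ell_x,\eta/\sqrt p\}-T)_+\big\|_2^2\ge\mu_\infty .$$
By \eqref{eq:lin} the same holds for $\zeta_x$. Minkowski's inequality then gives
$$\liminf\int_T^{\eta/\sqrt p}\sqrt{\PP(\zeta_x>t)}\,dt\ge\sqrt{\mu_\infty}.$$

On this range $u=\PP(\zeta_x>t)\le C/T^2$, and $\Psi(u)=\sqrt u\,(u^{\alpha_k-1/2}-\sqrt u)$. Apply Fatou's lemma on $(-\infty,T]$, and then let $T\to\infty$. We obtain
$$\liminf\int_{-\infty}^{\eta/\sqrt p}\Psi(\PP(\zeta_x>t))\,dt\ge J_\alpha(S)+\sqrt{\mu_\infty},$$
and the left side is infinite if $\alpha<\frac12$ and $\mu_\infty>0$. Using \eqref{eq:Jup} when $\alpha=\frac12$, it is in every case at least $J_\alpha^*\sqrt{\mu(\mathbb R)+2\mu_\infty}$, as required.

\emph{Step 4: the levels above $\eta/\sqrt p$.} Let $n(s)=\#\{i\le m:D_i>s\}$. Consider the events that exactly one of the first $m$ coordinates flips. Chebyshev's inequality and \eqref{eq:lin} give, uniformly in $x$ and $s\ge\eta$,
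$$(1-o(1))\,p\,n(s+\eta)\le\PP(\zeta_x>s/\sqrt p)\le Cp/\eta^2 .$$
These levels therefore contribute at least
$$(1-o(1))(mp)^{\alpha_k-1/2}\,\E\int_{2\eta}^\infty\sqrt{n(s)}\,ds .$$
Since $(mp)^{\alpha_k-1/2}\to\lambda$, this is at least $\lambda'(\Per_m(w)-2\eta\sqrt m)-o(1)$. Add Step 3 and let $\eta\to0$.
\end{proof}

We now bound the two terms of Lemma \ref{lem:key}. Bobkov's inequality \cite{bobkov} states that $I(\E g)\le\E\sqrt{I(g)^2+|\nabla g|^2}$ for $0\le g\le1$. Applied in the coordinates $i>m_k$, it gives
$$\E\sigma\ge2\,\E I(\E_{m_k}w)-2\,\E I(w).$$
Lemma \ref{lem:smooth} gives $\|w-f\|_1\le C\sqrt{1-r}$, with $C$ independent of $r$. By symmetry and concavity of $I$, we have $\E I(w)\le I(\|w-f\|_1)$. The standard bound $I(u)\ge4\phi(0)u(1-u)$ now yields
\begin{equation}\label{eq:weak}
\liminf J_\alpha^*\E\sigma\ge\gamma(\alpha)(1-4\Var a)-\omega(r),
\end{equation}
where $\omega(r)\to0$ as $r\to1$.

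The integral defining $\Per_m$ equals $\sum_{j\le m}(\sqrt j-\sqrt{j-1})(D_j^*)_+$, where $D_1^*\ge\dots\ge D_m^*$ are the ordered increments. Hence $\Per_m$ is convex, and $\Per_m(w)\ge\Per_m(\E_mw)\to\Per_m(U_r\E_ma)$. Letting $r\to1$, we obtain for every $m$
\begin{equation}\label{eq:limit}
\lim\frac{F(f)}{\sqrt p}\ge\gamma(\alpha)(1-4\Var a)+\lambda'\Per_m(\E_ma).
\end{equation}
If $\lambda=\infty$, then $\lambda'$ is arbitrary. This forces every $\E_ma$ to be constant, and \eqref{eq:main} follows.

For finite $\lambda$ we need a sharp isoperimetric inequality. For $x\in A$, let $h_A(x)$ count the neighbors of $x$ outside $A$, and set $h_A=0$ off $A$. Define $B(u)$ to be
$$\begin{cases}
u\sqrt{\log_2(1/u)},&u\le\frac14,\\
\frac23u(1-u)\big(2^{5/2}-3+4(3-2^{3/2})u\big),&\frac14\le u\le\frac12,\\
I\big(\frac{32}{29}(1-u)\big)\big/\big(2I(\frac{16}{29})\big),&u\ge\frac12 .
\end{cases}$$

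\begin{lem}[{Durcik, Ivanisvili, Roos and Xie \cite[(2.5)]{dirx}}]\label{lem:dirx}
Every subset $A$ of a finite cube satisfies $\E\sqrt{h_A}\ge B(\PP(A))$.
\end{lem}

Note that $B(u)\ge\min\{u,1-u\}$. Let $g=\E_ma$, and let $b$ be a median of $g$. Then
\begin{align}
\Per_m(g)&=\int_0^1\E\sqrt{h_{\{g\le t\}}}\,dt\label{eq:coarea}\\
&\ge\E|g-b|\ge2\,\E[(g-\tfrac12)(g-b)]=2\Var g.\nonumber
\end{align}
Letting $m\to\infty$ in \eqref{eq:limit} gives
\begin{equation}\label{eq:mix}
\lim\frac{F(f)}{\sqrt p}\ge\gamma(\alpha)(1-4\Var a)+\frac{\lambda'}2\cdot4\Var a .
\end{equation}
With $\lambda'=\lambda$, this is a convex combination of the two terms in \eqref{eq:main}. The proof of \eqref{eq:main} is complete.

\subsection{The near-minimizers in Theorem \ref{thm1}}
Suppose that $\lambda>2\gamma(\alpha)$ and $F(f)/\sqrt p\to\gamma(\alpha)$. It suffices to argue along subsequences as above. Taking $\lambda'>2\gamma(\alpha)$ shows that $a$ is constant. Lemma \ref{lem:key} and \eqref{eq:weak} then give $\lambda'\limsup\Per_1(U_rf)\le\omega(r)$. But $\Per_1(U_rf)=r\|U_r\partial_1f\|_1$ is nondecreasing in $r$, so it tends to zero for every fixed $r<1$.

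Thus $\max_i\iota_i=\iota_1\to0$. As in Step 2, $\max_i|U_s\partial_if|\to0$ in probability for each $0<s<1$. Slow down $m_k$ so that $\sum_{i\le m_k}\E D_i^2\to0$. Since $J_\alpha^*\ge J^*_{1/2}>0$ by \eqref{eq:Jlow} below, Lemma \ref{lem:key} gives
\begin{equation}\label{eq:grad}
\limsup\E|\nabla U_rf|\le\phi(0).
\end{equation}

The vector $\sqrt{1-s^2}\,U_s\nabla f(x)$ lists the first-level coefficients of $f$ under the product measure with mean $sx$. Its norm equals $\E f\ell\le\E\ell_+$, where $\ell$ is the linear part of $f$ under that measure, normalized to variance one. When the norm stays away from zero and the entries tend to zero, the central limit theorem gives $\E\ell_+\to\phi(0)$. Hence, in probability,
\begin{equation}\label{eq:point}
|U_s\nabla f|\le\phi(0)/\sqrt{1-s^2}+o(1).
\end{equation}

Along a subsequence, $H_k(s)=\sum_{A\ne\emptyset}s^{|A|}\hat f(A)^2$ converges with its derivatives on $[0,1)$ to a power series $H$. We have $H(0)=0$. Also $H(1-)=\frac14$ by Lemma \ref{lem:smooth}, because $\frac14-H_k(r)=\frac12\|f-U_rf\|_1$. Now
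$$rH_k'(rs)=\E\langle\nabla U_rf,U_s\nabla f\rangle,$$
and both vectors are bounded. Combining \eqref{eq:grad} and \eqref{eq:point}, and letting $r\to1$, gives
$$H'(s)\le\frac1{2\pi\sqrt{1-s^2}} .$$
Both sides integrate to $\frac14$ over $(0,1)$, so they are equal. At $s=0$ this says that $\sum_i\hat f(i)^2\to\phi(0)^2$.

Let $\ell$ be the normalized linear part of $f$ under the uniform measure. Its coefficients tend to zero uniformly, so $\ell$ tends to $Z$ in law, and
$$\E\big[|\ell|;\,f\ne\one\{\ell>0\}\big]=\E\ell_+-\E f\ell\to0 .$$
It follows that $\PP(f\ne\one\{\ell>0\})\to0$. This proves Theorem \ref{thm1}.

\subsection{The threshold in Theorem \ref{thm2}}
The following form of the argument in \cite{bo} shows that there is a single threshold. Similar interpolations appear in \cite{yu,jmw,kyhalf}.

\begin{lem}\label{lem:lag}
Let $0<\alpha<\beta<1$, and let $f$ be balanced and not a dictator. If $N_\alpha(f)\ge N_\alpha(f_0)$, then $N_\beta(f)>N_\beta(f_0)$.
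\end{lem}
\begin{proof}
Some nonzero combination of $1,u^\alpha,u^\beta,u,u^2$ has double zeros at $p$ and $1-p$. By Laguerre's rule \cite[Lemma 1]{bo}, its number of positive zeros, with multiplicity, is at most the number of sign changes in its coefficients. So it has no other positive zeros, and we may take the signs to be $+,-,+,-,+$. It is then nonnegative on $(0,1)$.

Evaluate it at $T_pf$ and at $T_pf_0$, average, and subtract. The claim follows from $N_1(f)=N_1(f_0)$ and $N_2(f)<N_2(f_0)$ \cite[Lemma 2]{bo}.
\end{proof}

Exact optimality requires a local statement that is uniform in $p$.

\begin{lem}\label{lem:local}
There are $p_0,d_0>0$ with the following property. If $p\le p_0$, $\frac14\le\alpha\le\frac12$ and $p^\alpha\le2\sqrt p$, then $F(f)\ge F(f_0)$ for every balanced $f$ with $\PP(f\ne f_0)\le d_0$.
\end{lem}
\begin{proof}
Take $f_0=(1+x_1)/2$. Write $f(-1,\cdot)=\one_A$ and $f(1,\cdot)=1-\one_{A'}$. Both sets have measure $d=\PP(f\ne f_0)$. Put $q=1-p$, $g=T_p\one_A$ and $g'=T_p\one_{A'}$. Since $\Psi$ is nonnegative, concave and subadditive,
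\begin{align*}
\Psi(q(1-g')+pg)&\ge(1-g-g')\Psi(q),\\
\Psi(p(1-g')+qg)&\ge\Psi(p+qg)-g'\Psi(p).
\end{align*}
Let $\chi(u)=\Psi(p+qu)-(1-u)\Psi(p)$. Averaging, and using $\Psi(p)+\Psi(q)\le2\sqrt p$, gives
$$2(F(f)-F(f_0))\ge\E\chi(g)-4d\sqrt p .$$

We have $\chi(0)=\chi(1)=0$ and $-\chi''(u)\ge c(p+u)^{-3/2}$. Thus $\chi(u)\ge cu(1-u)$ everywhere, and for $p/4\le u\le\frac12$,
$$\chi(u)\ge(1-u)\int_0^ub\,|\chi''(b)|\,db\ge c\sqrt u .$$
So $\E\chi(g)\ge cM(\one_A)$. By hypercontractivity, $\|\one_A-U_r\one_A\|_1\ge2(d-d^{2/(1+r)})$, which is at least $d$ when $d$ is small in terms of $r$. Lemma \ref{lem:smooth} then gives $\E\chi(g)\ge cd\sqrt{p/(1-r)}$, with $c$ absolute. Choose $r$ close to $1$, and then choose $p_0$ and $d_0$.
\end{proof}

Now fix $z\ge0$ and take $\alpha=\frac12-z/\log(1/p)$, so that $\lambda=e^z$. If $z>c_*$, Theorem \ref{thm1} shows that dictators are beaten for small $p$.

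Suppose that $z<c_*$, so that $\lambda<2$ by \eqref{eq:Jup}. Assume that $F(f_k)<F(f_0)$ for balanced $f_k$ along some sequence $p_k\to0$. As in \cite{ck,lm}, we may take $f_k$ increasing. Indeed, sorting the two values on each edge in one direction preserves the sum of the two values of $T_pf$ on such an edge, and does not decrease their distance. So it cannot increase $F$.

Construct $a$ as in Section \ref{sec:lower}. Since $\lambda/2<\gamma(\frac12)$, inequality \eqref{eq:mix} forces $\Var a=\frac14$. Thus $a$ is Boolean, and \eqref{eq:limit} gives
\begin{equation}\label{eq:half}
\Per_m(\E_ma)\le\tfrac12\quad\text{for all }m .
\end{equation}
As $a$ is increasing and not constant, $y=\hat a(i)$ is positive for some $i$. If $y=\frac12$, then $f_k$ approaches a dictator, contradicting Lemma \ref{lem:local}. So $0<y<\frac12$.

For each $0<t<1$, the sets $A_m=\{\E_ma\le t\}$ converge in measure to $\{a=0\}$. Their two slices in direction $i$ therefore have measures tending to $\frac12\pm y$. We show in the appendix that this implies
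\begin{equation}\label{eq:strict}
\liminf_m\E\sqrt{h_{A_m}}>\tfrac12 .
\end{equation}
By \eqref{eq:coarea} and Fatou's lemma, this contradicts \eqref{eq:half}. So dictators are optimal for small $p$ when $z<c_*$.

Together with Lemma \ref{lem:lag} and \eqref{eq:Jup}, this proves Theorem \ref{thm2} once we have the lower bound on $c_*$.

\subsection{The constant $c_*$ is positive}
Let $S$ be nonconstant, symmetric and infinitely divisible, with finite variance and $J(S)<\infty$. Its tail $G(t)=\PP(S>t)$ lies in $(0,1)$. Define
$$R(j)=\int(G(t-j)-G(t))\big(\Psi'(G(t))-\Psi'(G(t-j))\big)dt .$$

\begin{lem}\label{lem:var}
Let $\nu'$ be a finite measure with $\epsilon\nu'\le\nu$ for small $\epsilon$. Obtain $S_\epsilon$ from $S$ by lowering the jump rates by $\epsilon\nu'$. Then
$$\liminf_{\epsilon\downarrow0}\frac{J(S)-J(S_\epsilon)}\epsilon\ge\int R\,d\nu' .$$
\end{lem}
\begin{proof}
Write $S=S_\epsilon+V$ with independent summands, and let $G_\epsilon$ be the tail of $S_\epsilon$. Put $\Delta(u,b)=\Psi(b)+\Psi'(b)(u-b)-\Psi(u)\ge0$. Since $G(t)=\E G_\epsilon(t-V)$,
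$$J(S)-J(S_\epsilon)=\int\E\,\Delta(G_\epsilon(t-V),G(t))\,dt .$$
Keep only the event that $V$ has exactly one jump. As $G_\epsilon\to G$, Fatou's lemma applies. The limiting contributions of $+j$ and $-j$ add up to $R(j)$.
\end{proof}

Take $\alpha=\frac12$. Put $s=\sqrt G$, $d_-(t)=s(t-j)-s(t)$ and $d_+(t)=s(t)-s(t+j)$. Then $J(S)=\int s(1-s)$ and $R(j)=\int(d_-^2+d_+^2)/(2s)$. Write $u=\sqrt{1-s(t+j)}$ and $v=\sqrt{1-s(t)}$, so that $u\ge v$. By Cauchy-Schwarz,
\begin{align*}
\sqrt{10\,J(S)R(j)}&\ge\int\sqrt{1-s}\,(2d_-+d_+)\,dt\\
&=\int(u^2-v^2)(2u+v)\,dt\\
&\ge2\int(u^3-v^3)\,dt=2j .
\end{align*}

Let $S$ be a lattice variable rescaled to variance one, and let $(S_t)$ be the L\'evy process with $S_1=S$. The function $J(S_t)^2$ is nondecreasing. By Lemma \ref{lem:var} and the last display, its derivative is almost everywhere at least $\frac45\int j^2d\nu=\frac25$. Hence
\begin{equation}\label{eq:Jlow}
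J^*_{1/2}\ge\sqrt{2/5},
\end{equation}
which is the lower bound on $c_*$ in Theorem \ref{thm2}.

\subsection{Simple majority and Theorem \ref{thm3}}
All constants in this subsection are absolute. The main step compares a law with small jumps to a perturbation of the normal law.

\begin{lem}\label{lem:gc}
Let $S$ be symmetric and infinitely divisible, with variance one and jumps at most $\frac12$. Suppose that $\delta=\int j^2d\kappa$ is positive and sufficiently small. Then $S$ dominates $\sqrt v\,Z_b$ in the convex order for some $v\ge1-C\delta$ and $\delta/2\le b\le2\delta$, where $Z_b$ has density $\phi+\frac b{24}\phi^{(4)}$.
\end{lem}
\begin{proof}
Let $j$ have law $\kappa$, and let $\tau$ be independent with density $(1-|\tau|)_+$. The L\'evy process $(S_s)$ has generator $\mathcal AV(x)=\frac12\E V''(x+j\tau)$. If $\partial_sV\le\mathcal AV$, then $\E V(s,x-S_{s_1-s})$ is nonincreasing for $s\le s_1$. So the inequality
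\begin{equation}\label{eq:stop}
V(s,x)\le\E(S_s-x)_+\quad\text{for all }x
\end{equation}
propagates forward in time. Let $\phi_v$ be the density of $\sqrt vZ$, and let $\Pi_v(x)=\E(\sqrt vZ-x)_+$. Then $2\partial_v\Pi_v=\Pi_v''=\phi_v$.

At first we take $V=\Pi_{v(s)}$ with $v(0)=0$. By symmetry and Jensen's inequality,
$$2\mathcal A\Pi_v\ge\phi_v\,\E e^{-\delta\tau^2/(2v)}\ge c\,\phi_v\min\{1,\sqrt{v/\delta}\}.$$
We may therefore use the positive solution of $v'=c\min\{1,\sqrt{v/\delta}\}$. For a constant $K\ge2$ chosen below, it reaches $K\delta$ at a time $s_0\in[K\delta,CK\delta]$.

After time $s_0$, use the clock $t=s-s_0+K\delta$. Put
$$e(t)=\E\min\{1,j^4/t^2\},\qquad m(t)=\E[j^2;\,j^2\le t],$$
and take $V=\Pi_v+\frac\beta{24}\phi_v''$, where
$$v=t-C_1\int_{K\delta}^te,\qquad\beta=\int_{K\delta}^tm .$$
Since $\int_0^\infty e=2\delta$, choosing $K\ge4C_1$ ensures $t/2\le v\le t$. Also $\beta/v^2\le4\delta/t\le2$ and $\phi^{(4)}\ge-6\phi$, so $V''\ge\phi_v/2$.

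Even Hermite polynomials are negative only on a bounded set. Hence $\phi_v^{(2l)}(x')\ge-Cv^{-l}\phi_v(x)$ for $l=2,3$ and $|x'-x|\le\sqrt{2v}$. Discard the event $j^2>t$ from $\mathcal AV$, and apply Taylor's formula with $\E\tau^2=\frac16$. This gives
\begin{align*}
2\mathcal AV&\ge(1-e)V''+\frac m{12}\phi_v''-C\Big(\frac{t^2e}{v^2}+\frac{\beta m}{v^3}\Big)\phi_v\\
&\ge(1-C'e)V''+\frac m{12}\phi_v'',
\end{align*}
where we used $\beta m\le tm^2\le t^3e$. The constant $C'$ does not depend on $K$ or $C_1$. With $C_1=C'$, the last line equals $2\partial_tV$.

So \eqref{eq:stop} holds at $s=1$. There $1-C\delta\le v\le t\le1$ and $\delta/2\le\beta\le\delta$, because $m(t)=\delta$ for $t\ge\frac14$. Finally, $V(x)=\E(\sqrt vZ_b-x)_+$ with $b=\beta/v^2$.
\end{proof}

Let $\alpha\le\frac14$. For symmetric $S$ and $t>0$ we have $G(t)\le(CJ(S)/t)^{1/\alpha}$. A minimizing sequence for $J_\alpha^*$ therefore has uniformly integrable squares. Weak limits preserve infinite divisibility, so Fatou's lemma provides a minimizer $S$. It satisfies $J(S)\le J(Z)\le C/\sqrt\alpha$.

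We first show that its jumps are small. Minimality gives $J(S_\epsilon)\ge J(S)\sqrt{\Var S_\epsilon}$. Applying Lemma \ref{lem:var} to finite restrictions of $\nu$, we obtain $R(j)\le j^2J(S)$ for $\nu$-almost every $j$.

For such a $j$, put $y(t)=\log(G(t-j)/G(t))\ge0$. Then
\begin{gather*}
R(j)\ge\alpha\int_0^\infty G^\alpha(e^y-1)(1-e^{-3y/4})\,dt,\\
\int_0^\infty G^\alpha(e^{\alpha y}-1)\,dt=\int_{-j}^0G^\alpha dt\ge\frac j2 .
\end{gather*}
Moreover, $(e^{\alpha y}-1)^3\le C\alpha^3(e^y-1)(1-e^{-3y/4})$ and $\int_0^\infty G^\alpha\le J(S)+\frac12$. H\"older's inequality gives
$$j^3\le C\alpha^2\big(J(S)+\tfrac12\big)^2R(j)\le C\sqrt\alpha\,j^2 .$$
Thus all jumps are at most $C\sqrt\alpha$, and $\delta\le C_2\alpha$.

Suppose that $\delta>0$. For small $\alpha$, Lemma \ref{lem:gc} gives $J(S)\ge(1-C\delta)J(Z_b)$. The tail of $Z_b$ is
$$G_b(t)=\bar\Phi(t)+\tfrac b{24}(t^3-3t)\phi(t),$$
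and $J(Z_b)-J(Z)=\int(G_b^\alpha-\bar\Phi^\alpha)$. The range $t\le2$ contributes at least $-Cb$. For $t\ge2$ we have $G_b\ge(1+bt^4/96)\bar\Phi$. Also $\bar\Phi^\alpha\ge c$ on $[\alpha^{-1/2},2\alpha^{-1/2}]$. Hence
\begin{align*}
J(S)-J(Z)&\ge c\sqrt\alpha\log\Big(1+\frac\delta{192\alpha^2}\Big)-\frac{C\delta}{\sqrt\alpha}\\
&\ge\frac\delta{\sqrt\alpha}\Big[\frac c{C_2}\log\Big(1+\frac{C_2}{192\alpha}\Big)-C\Big],
\end{align*}
by concavity of the logarithm and $\delta\le C_2\alpha$. This is positive for small $\alpha$, contradicting minimality. So $\delta=0$, and $S$ is normal.

By the central limit theorem,
$$\lim_nF(\mathrm{Maj}_{2n+1})=\E\,\Psi\big(\Phi(\rho Z/\sqrt{1-\rho^2})\big).$$
A change of variables and dominated convergence show that this is $(1+o(1))\sqrt{2p/\pi}\,J(Z)$ as $p\to0$. Theorem \ref{thm3} now follows from Theorem \ref{thm1}.

\section{An Example: Majorities of Different Sizes}
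For three-bit majority and fixed $0<\alpha<1$,
$$N_\alpha(f)-N_\alpha(f_0)=\big(\tfrac38\,2^\alpha-\tfrac12+o(1)\big)p^\alpha .$$
The fourth zero plotted in \cite{bo} therefore tends to $\log_2\frac43\approx0.415$, well short of $\alpha_*(p)$.

Majority on about $2\nu_1/p$ bits is the case $l=1$ of Section \ref{sec:upper}, where $S$ has a Skellam law. The normalized cost $J_{1/2}(S)/\sqrt{2\nu_1}$ tends to $1/\sqrt2\approx0.707$ as $\nu_1\to0$. As $\nu_1\to\infty$ it tends to $J_{1/2}(Z)$, which is numerically about $0.704$. This near tie is an obstacle to extending Theorem \ref{thm3} to all $\alpha\le\frac12$; see also the conjectures in \cite{thirty}. If the normal law is optimal at $\alpha=\frac12$, then $c_*\approx0.117$.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:smooth}}
Let $g=T_pf$ and $w=\min\{1,(4g-1)_+\}$. Then $|f-w|\le4|f-g|$, and
$$\|f-g\|_1=2\sum_A(1-\rho^{|A|})\hat f(A)^2\le2\,\E g(1-g).$$
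So $\|f-w\|_1\le8M(f)$.

Let $\Gamma(x)^2=\sum_i(w(x^i)-w(x))_+^2$. If $\Gamma(x)>0$, then $g(x)<\frac12$ and $g(x^i)>\frac14$ for some $i$. The latter implies $g(x)\ge p\,g(x^i)\ge p/4$. By \eqref{eq:pars}, $\sum_i(g(x^i)-g(x))^2\le g(x)/p$. Hence $\E\Gamma\le4M(f)/\sqrt p$.

For any $|\varphi|\le1$,
$$\E\,\varphi(w-U_rw)=\int_r^1\sum_i\E[\partial_iw\;U_s\partial_i\varphi]\,ds .$$
The factor $U_s\partial_i\varphi$ does not depend on $x_i$, and $|\partial_iw|$ is the average of $(w(x^i)-w(x))_+$ over $x_i$. Since $|U_s\nabla\varphi|\le(1-s^2)^{-1/2}$ by \eqref{eq:pars}, the integrand is at most $\E\Gamma/\sqrt{1-s^2}$. Thus $\|w-U_rw\|_1\le2\sqrt{1-r}\,\E\Gamma$, and
$$\|f-U_rf\|_1\le\big(16+8\sqrt{(1-r)/p}\big)M(f).$$
The lemma follows because $p\le1-r$.

\subsection{Proof of \eqref{eq:strict}}
We use the slicing argument of Kahn and Park \cite{kp}. If $A$ has slices $A^0$ and $A^1$, with $A^1$ the larger, then
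$$2\,\E\sqrt{h_A}\ge\E\sqrt{h_{A^0}}+\E\sqrt{h_{A^1}+\one_{A^1\setminus A^0}} .$$
Bound the last term either by Minkowski's inequality, or by $\sqrt{h+1}\ge1+(\sqrt2-1)\sqrt h$ for integers $h\ge0$. Put $b(y)=B(\frac12+y)$. By Lemma \ref{lem:dirx} and the continuity of $B$, it suffices to show that for $0<y<\frac12$ one of
\begin{align*}
\Theta_1&=B(\tfrac12-y)+\sqrt{4y^2+b(y)^2},\\
\Theta_2&=B(\tfrac12-y)+2y+(\sqrt2-1)b(y)
\end{align*}
exceeds $1$. This can be read from \cite[Section 3]{dirx}, but it is quick to check directly.

We have $b(0)=\frac12$, $b'(0)>0.181$, and $bb''=-\big(\frac{16}{29}/I(\frac{16}{29})\big)^2>-2$. Therefore
\begin{equation}\label{eq:b}
b(y)^2\ge\tfrac14+0.181y-2y^2 .
\end{equation}
For $0<y\le\frac14$ we have $B(\frac12-y)=(1-4y^2)(\frac12-\theta y)$, where $\theta=\frac23(3-2\sqrt2)<0.1144$. Expanding,
$$\big(1-B(\tfrac12-y)\big)^2\le\tfrac14+2y^2+y(\theta+\theta^2y+4y^3).$$
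The last bracket is below $0.1802$, so \eqref{eq:b} gives $\Theta_1>1$.

On $[\frac14,\frac12]$, the function $\Theta_2$ is concave and equals $1$ at $y=\frac12$. By \eqref{eq:b}, $b(\frac14)>0.41$, so $\Theta_2>1.02$ at $y=\frac14$. Hence $\Theta_2>1$ on $[\frac14,\frac12)$.

\end{document}
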